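# Context Length and Normalization Set the Slowest Token Collapse in Infinitely Wide Random Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

In the signal propagation theory of Cowsik, Nebabu, Qi and Ganguli, tokens at the edge of chaos collapse like $1/L$ with depth $L$. We determine how far the choice of activation function can slow this collapse. We work at infinite width, with $n$ tokens on a regular simplex, and with either uniform attention or infinitely many softmax heads. The hyperparameters are fixed, $n$ is large, and the activation may depend on $n$.

For post-norm transformers with branch strengths $\alpha_A<\alpha_M$, we construct activations with collapse rate $L^{-1/k}$ for every $k\le \log n/\log(1/\alpha_A^2)-O(1)$. We prove that no activation improves this value of $k$ by more than $O(\log\log n)$. Both bounds follow from a nearly complete classification of the possible sets of fixed points. The classification also gives transformers with a negative angle exponent and order $\log n$ coexisting stable simplices. For pre-norm transformers with a small MLP skip weight $\tilde\alpha_M>0$, the largest $k$ at large $n$ is instead $\Theta(1/\tilde\alpha_M)$. The main tool is a Jensen inequality for power series whose coefficients are bounded only from below.

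## 1. Introduction and Related Work

A wide random network acts on the cosine between two inputs by a deterministic map, and the fixed points of this map govern signal propagation at large depth (Poole et al., 2016; Schoenholz et al., 2017). For a normalized nonlinear MLP there is little freedom. The map is convex on $[0,1]$, it has one attracting fixed point, and at the edge of chaos the cosine approaches $1$ at least as fast as $1/L$ (Hayou et al., 2019; Joudaki & Hofmann, 2024).

Cowsik et al. (2024) carried this analysis over to transformers, where attention pulls tokens together (Dong et al., 2021; Noci et al., 2022) and the MLP can push them apart. Working with $\tanh$, they found the same forward picture as for MLPs. Tokens collapse when an angle exponent $\lambda_a$ is negative and settle on a simplex when it is positive. When $\lambda_a=0$, the quadratic term of the update map gives a $1/L$ law.

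We ask how far this picture can be changed by another activation. We find that an MLP can undo attention *exactly* on simplices when the context is infinite. At finite $n$, attention gives orthogonal tokens a cosine of order $1/n$, which no MLP can remove. This small defect controls all the fixed points of a post-norm layer. Each fixed point has a weight, roughly the share of the residual stream that attention writes there, and

> the product of the weights of all fixed points must be at least about $1/n$.

For large $n$ and $\alpha_A<\alpha_M$, this is the only constraint on the non-collapsed fixed points and on the multiplicities, up to a factor $O(\log n)$ in the product (Theorem 2). It determines the slowest collapse and the largest number of attractors, each with its leading constant (Corollary 3).

Later work on transformers treats sharp attention (Giorlandino & Goldt, 2025), normalization-free models (Alekseev, 2026), and the pathwise collapse threshold at finite width (Scardala et al., 2026). To our knowledge it contains neither an algebraic collapse slower than $1/L$ at the edge of chaos nor a bound on the number of attractors over all activations. The closest precedent for our construction is a remark of Roberts et al. (2022): tuning the Taylor coefficients of the activation can make the *variance* in an unnormalized MLP decay like $L^{-1/2}$. Lesser & Chowdhury (2026) also tune between universality classes of the variance map. For the *angle* in a normalized MLP, convexity rules out such tuning.

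We use the known correspondence between activations and probability generating functions (Daniely et al., 2016; Liang & Tran-Bach, 2022). Counting zeros with Jensen's formula is standard when coefficients are bounded on both sides (Borwein et al., 1999). Our one-sided version combines the paired zeros of classical moment theory (Karlin & Studden, 1966) with Schur's Pfaffian.

Sec. 2 defines the model, and Sec. 3 classifies its post-norm fixed points. Sec. 4 shows that, under uniform attention, slow collapse also occurs for asymmetric inputs and for a SwiGLU block. Sec. 5 treats the pre-norm model.

## 2. Setup

The network acts on tokens $X_1,\dots,X_n\in\mathbb R^d$. Let $\operatorname{Norm}(X_i)=\sqrt d\,X_i/|X_i|$, and define

$$
\operatorname{ATT}(X)_i=\frac1{\sqrt H}\sum_{h=1}^H V^h\sum_j A^h_{ij}X_j,\qquad
A^h_{ij}=\operatorname{softmax}_j\!\Big(\frac{X_i^\top M^hX_j}{\sqrt d}\Big),
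$$

$$
\operatorname{MLP}(X_i)=W^1\phi(W^0X_i).
$$

All matrices are $d\times d$ with independent centered Gaussian entries, drawn afresh in each layer. The entries of $V^h,W^0,W^1$ have variance $1/d$. Those of $M^h$ have variance $\sigma_A^2/d$, which is the Gaussian model for $Q^\top K$ used by Cowsik et al. An *activation* is any measurable $\phi$ with $\mathbb E\phi(Z)^2=1$ for $Z\sim\mathcal N(0,1)$.

Branch and skip weights satisfy $\alpha^2+\tilde\alpha^2=1$. We write

$$
r=\alpha_A^2\in(0,1),\qquad s=\tilde\alpha_M^2\in[0,1),
$$

so that $\alpha_A<\alpha_M$ reads $s<1-r$. A **post-norm** layer acts on normalized tokens by

$$
X\mapsto\operatorname{Norm}\big(\sqrt{1-r}\,X+\sqrt r\operatorname{ATT}(X)\big),\qquad
X\mapsto\operatorname{Norm}\big(\sqrt s\,X+\sqrt{1-s}\operatorname{MLP}(X)\big).
$$

A **pre-norm** layer, as in Cowsik et al., acts by

$$
X\mapsto\sqrt{1-r}\,X+\sqrt r\operatorname{ATT}(\operatorname{Norm}X),\qquad
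X\mapsto\sqrt s\,X+\sqrt{1-s}\operatorname{MLP}(\operatorname{Norm}X).
$$

We send $d,H\to\infty$ at fixed $n$ and depth, as in Hron et al. (2020), and then iterate the limiting map. If $\sigma_A=0$, attention is uniform and one head suffices. If $s=0$, the two architectures have the same limit on normalized inputs.

The limit is a law of large numbers. Given normalized tokens with cosine matrix $\Gamma$, the logits of each head are Gaussian with covariance $\sigma_A^2\Gamma_{ik}\Gamma_{jl}$. Given the logits, the coordinates of the attention output are i.i.d. Gaussian with covariance $H^{-1}\sum_hA^h\Gamma A^{h\top}$. The coordinates of the MLP preactivations are i.i.d. Gaussian with covariance $\Gamma$. Cross terms between a branch and its skip connection vanish in the limit.

Except in Sec. 4.1, the input is a regular simplex: all norms are equal, and all pairs have the same cosine $c\in[0,1]$. The limiting dynamics preserves this form. We write $c_L$ for the cosine at depth $L$. Unless stated otherwise, constants $C$ and the meaning of "large $n$" depend only on $r$ and $\sigma_A$. Constants in statements about $L\to\infty$ may also depend on the network and the input.

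## 3. Theory of the post-norm angle map

### 3.1 The Attention Step

On a simplex, the part of the logits that is common to all keys cancels in the softmax. Two attention rows $A,A'$ are therefore the softmaxes of vectors $\xi,\xi'$, where the pairs $(\xi_j,\xi'_j)$ are i.i.d. centered Gaussians with

$$
\text{variance } u=\sigma_A^2(1-c),\qquad\text{covariance } v=\sigma_A^2c(1-c).
$$

Put $Y_1(c)=\mathbb E\sum_jA_j^2$ and $Y_2(c)=\mathbb E\sum_jA_jA_j'$. The Gram matrix of the attention output, divided by $d$, has diagonal entries $c+(1-c)Y_1$ and off-diagonal entries $c+(1-c)Y_2$. After the skip connection the cosine is

$$
T(c)=\frac{c+r(1-c)Y_2(c)}{1-r+rc+r(1-c)Y_1(c)}.\tag{1}
$$

We keep the exact expectations. Cowsik et al. approximate them by $(1+(n-1)e^{-u})^{-1}$ and $(1+(n-1)e^{-v})^{-1}$, and all our results also hold for the resulting map.

As $n\to\infty$, $T$ tends to the Möbius map $T_\infty(c)=c/(1-r+rc)$, whose inverse is

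$$
g(x)=\frac{(1-r)x}{1-rx}=\gamma\sum_{j\ge1}(rx)^j,\qquad\gamma=\frac{1-r}{r}.\tag{2}
$$

At finite $n$ we have $Y_2(0)=1/n$, so $T(0)\ge r/n$. The following lemma, proved in App. A, contains everything we need about finite $n$.

**Lemma 1.** *Fix $\rho\in(r,1)$ and $\Lambda>0$, and let constants depend on them as well. For large $n$, $T$ is a smooth increasing diffeomorphism from $[0,1]$ onto $I=[T(0),1]$. Let $G$ be its inverse. Given $N\le\Lambda\log n$ points $x_j\in I$, with repeats allowed, set $w_j=rx_j$ and*

$$
B(w)=\prod_{j=1}^N\frac{w-w_j}{1-w_jw}.\tag{3}
$$

*There is a function $e$, holomorphic near the disk $|w|\le\rho$ and real on the real axis, such that $|e|\le C/n$ on that disk and*

$$
e(0)\le-\frac1{Cn},\qquad |G(x)-g(x)-e(rx)|\le\frac Cn\,|B(rx)|\quad\text{for }x\in I.\tag{4}
$$

### 3.2 The MLP Step

Expand $\phi=\sum_j\phi_j\mathrm{He}_j/\sqrt{j!}$ in Hermite polynomials. By Mehler's formula, the MLP step sends a cosine $x$ to

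$$
\kappa(x)=sx+(1-s)K(x),\qquad K(x)=\sum_{j\ge0}\phi_j^2x^j .
$$

The possible maps $\kappa$ are thus exactly the series $\sum\kappa_jx^j$ with $\kappa_j\ge0$, $\sum\kappa_j=1$ and $\kappa_1\ge s$. Our impossibility results use only that $K$ has nonnegative coefficients summing to one. They therefore also cover deeper, biased and gated MLPs with unit output variance.

The full layer is $F=\kappa\circ T$. We take the angle exponent to be $\lambda_a=\log F'(1)$.

Now observe that (2) is the generating function of a geometric distribution. It is an admissible $\kappa$ whenever $s\le1-r$. For example, if $\alpha_M=\alpha_A$, the activation

$$
\phi=\sum_{j\ge2}\sqrt{(1-r)r^{j-2}}\;\frac{\mathrm{He}_j}{\sqrt{j!}}
$$

gives $\kappa=g$. At $n=\infty$ this layer fixes *every* simplex. We next determine how much of this cancellation survives at finite $n$.

### 3.3 Which Fixed Points Can Occur

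A fixed point $c_*$ has multiplicity at least $m$ if $F(c)-c=o(|c-c_*|^{m-1})$. Since

$$
F(c)-c=(\kappa-G)(T(c)),
$$

fixed points correspond to zeros of $\kappa-G$ with the same multiplicity. The point $1$ is always fixed. The point $0$ never is, because $T(0)>0$.

No smoothness of $\phi$ is needed at $c_*=1$. If the multiplicity there is at least $m$, the difference quotients of $\kappa$ of order $m-1$ at $1$ are bounded. Since $\kappa_j\ge0$, the series for the first $m-1$ derivatives of $\kappa$ then converge at $1$, and these derivatives agree with those of $G$. If the multiplicity is exactly $m$, then $\kappa^{(m)}(1^-)\in[0,\infty]$ differs from $G^{(m)}(1)$. Taylor's theorem gives

$$
|F(c)-c|\ge\mathrm{const}\cdot(1-c)^m\quad\text{near }c=1.\tag{5}
$$

For a finite multiset $S$ in $(0,1]$, define

$$
P(S)=\prod_{c\in S}rT(c).
$$

At $n=\infty$ the factor $rT(c)$ equals $rc/(1-r+rc)$, the fraction of the squared norm contributed by attention.

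**Theorem 2.** *Fix $r$ and $\sigma_A$, and consider the post-norm map $F$ for large $n$.*

*(a) For every $s$ and every activation, the multiset $S$ of fixed points in $[0,1]$ is finite, and*
$$P(S)\ge\frac1{Cn\log n}.$$

*(b) Let $s<1-r$, and allow $C$ and the threshold on $n$ to depend on $s$. Every finite multiset $S$ in $(0,1]$ that contains $1$ and satisfies*
$$P(S)\ge\frac Cn$$
*is exactly the multiset of fixed points for some activation. For this activation $F$ is smooth, and $F(c)-c$ has the sign of $\prod_{c_*\in S}(c_*-c)$.*

The proof occupies Secs. 3.4 and 3.5. We first draw the consequences for depth.

**Corollary 3.** *Fix $r$, $\sigma_A$ and $s<1-r$, let $n$ be large, and put $N_n=\log n/\log(1/r)$. The post-norm map has the following properties, with constants depending on $r,\sigma_A,s$.*

*(i) For each integer $1\le k\le N_n-C$, some activation has $\lambda_a=0$ and $1-c_L\sim\mathrm{const}\cdot L^{-1/k}$ for every $c_0\in[0,1)$.*

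*(ii) For every activation, every orbit with $c_L\to1$ satisfies $1-c_L=O(L^{-1/k})$ with $k=N_n+C\log\log n$.*

*(iii) The largest possible number of attracting fixed points is $\frac12N_n+O(\log\log n)$. The same estimate holds if we require $\lambda_a<0$.*

*Proof.* Write $\varepsilon_L=1-c_L$.

For (i), let $S$ consist of $k+1$ copies of $1$. Then $F(c)>c$ on $[0,1)$, and $F(c)-c\sim\mu(1-c)^{k+1}$ for some $\mu>0$. Hence $\varepsilon_L\to0$ and $\varepsilon_{L+1}^{-k}-\varepsilon_L^{-k}\to k\mu$.

For (ii), $P(S)\le r^{|S|}$ gives $|S|\le k$. The map $F$ is nondecreasing, so a collapsing orbit is nondecreasing. By (5), eventually $\varepsilon_L-\varepsilon_{L+1}\ge\mathrm{const}\cdot\varepsilon_L^{k+1}$. Thus $\varepsilon_L^{-k}$ grows at least linearly.

For (iii), any two attracting fixed points have another fixed point between them, so there are at most $(|S|+1)/2$. Conversely, choose an odd number $N=N_n-O(1)$ of distinct points that include $1$ and satisfy $\prod T(c)\ge\frac12$. In the transformer of Theorem 2(b), the first, third, …, $N$th of these points have $0\le F'<1$. The last of them is $1$, so $\lambda_a<0$. ∎

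### 3.4 A One-Sided Jensen Inequality

Let $w_1,\dots,w_N\in(0,1)$, let $B$ be as in (3), and put $P=\prod w_j$. Define

$$
\mathcal L h=\sum_{\text{distinct }w_j}\operatorname*{Res}_{w=w_j}\frac{h(w)}{w(1-w^2)B(w)} .
$$

This is a linear combination of the derivatives of $h$ at the nodes, of orders below their multiplicities. It therefore makes sense whenever those derivatives exist, and it annihilates any $h$ that vanishes at the nodes with multiplicity.

**Lemma 4.** *If $N$ is odd, then $\mathcal L(w^l)\ge0$ for all $l\ge0$, and*

$$
\mathcal L(1)=\frac1P,\qquad
\mathcal L\Big(\frac w{1-w}\Big)=\frac12+\frac12\sum_{j}\frac{1+w_j}{1-w_j}.
$$

*Proof.* We have $B(0)=-P$, $B(\pm1)=\pm1$ and $B'(1)=\sum_j(1+w_j)/(1-w_j)$. In both identities the integrand is $O(|w|^{-3})$ at infinity, so all its residues sum to zero. For $h=1$, the residues at $0,1,-1$ are $-1/P,-\frac12,\frac12$. For $h=w/(1-w)$, the residues at $1,-1$ are $-\frac14-\frac12B'(1)$ and $-\frac14$. This proves the identities.

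For positivity, let $l\ge1$. Since $\mathcal L$ is a contour integral, it is continuous in the nodes, and we may assume $w_1<\dots<w_N$. Write $N=2p+1$ and $a_t=(w_1^t,\dots,w_N^t)\in\mathbb R^N$. The two-form $\omega=\sum_{t\ge0}a_t\wedge a_{t+1}$ has entries

$$
\omega_{ij}=\frac{w_j-w_i}{1-w_iw_j}.
$$

We evaluate the top form $\Omega=a_{l-1}\wedge\omega^p/p!$ in two ways. First,

$$
\Omega=\sum_{t_1<\dots<t_p}\det(a_{l-1},a_{t_1},a_{t_1+1},\dots,a_{t_p},a_{t_p+1}).
$$

In a nonzero term all the exponents are distinct. Sorting them moves the first column past whole pairs, which is an even permutation. Each such term is therefore a generalized Vandermonde determinant with increasing nodes and exponents, and is positive. So $\Omega\ge0$.

Second, we use Schur's identity (Schur, 1911; Stembridge, 1990): on any index set of even size, $\operatorname{Pf}(\omega_{ij})=\prod_{i<j}\omega_{ij}$. Expanding along $a_{l-1}$ gives

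$$
\Omega=\sum_j(-1)^{j-1}w_j^{l-1}\operatorname{Pf}(\omega\text{ without index }j)
=\Big(\prod_{i<j}\omega_{ij}\Big)\sum_jw_j^{l-1}\prod_{i\ne j}\frac{1-w_iw_j}{w_j-w_i}.
$$

Here we used that $\prod_{i\ne j}(w_j-w_i)$ has sign $(-1)^{N-j}=(-1)^{j-1}$. The last sum is $\mathcal L(w^l)$, and its prefactor is positive. ∎

To see the connection with Jensen's inequality, suppose that $h=\sum h_lw^l$ converges in the unit disk, vanishes at the nodes, and has $h_l\ge-1$ for $l\ge1$. Applying $\mathcal L$ gives

$$
h(0)\le\Big(\frac12+\frac12\sum_j\frac{1+w_j}{1-w_j}\Big)\prod_jw_j .
$$

No upper bound on the coefficients is required. This matters because the Hermite coefficients of an activation may decay arbitrarily slowly.

### 3.5 Proof of Theorem 2

Take $\Lambda=2/\log(1/r)$. For nodes in $(0,r]$, each factor of $B$ has modulus at least $(\rho-r)/(1-\rho r)$ on the circle $|w|=\rho$. Fix $\rho$ so close to $1$ that $|B|\ge n^{-1/2}$ on this circle whenever $N\le\Lambda\log n$. Lemma 1 then gives

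$$
|e/B|\le Cn^{-1/2}\quad\text{on }|w|=\rho.\tag{6}
$$

**The lower bound (a).** Let $S'\subseteq S$ have odd size $N\le\Lambda\log n$, and use the nodes $w_j=rT(c)$ for $c\in S'$. By (4), the function

$$
\kappa(w/r)-\frac{\gamma w}{1-w}-e(w)
$$

vanishes at the nodes with multiplicity, so $\mathcal L$ annihilates it.

We may apply $\mathcal L$ to $\kappa(w/r)$ term by term. At the node $w=r$, this is justified by the discussion before (5). By Lemma 4 the result is nonnegative. The residue theorem and (6) give $\mathcal Le=e(0)/P(S')+O(n^{-1/2})$. Therefore

$$
\frac1{CnP(S')}\le-\frac{e(0)}{P(S')}\le\gamma\,\mathcal L\Big(\frac w{1-w}\Big)+O(n^{-1/2})\le CN,
$$

and so $P(S')\ge1/(Cn\log n)$.

If $N$ were the largest odd integer at most $\Lambda\log n$, we would have $P(S')\le r^N\le(rn)^{-2}$, a contradiction for large $n$. Hence $S$ has fewer elements than this. Take $S'=S$ if $|S|$ is odd, and otherwise remove one copy of $1$. In both cases $P(S)\ge rP(S')$.

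**The construction (b).** The hypothesis implies $N=|S|\le\Lambda\log n$. Use the nodes $w_j=rT(c)$ for $c\in S$. Split

$$
e/B=U+R,
$$

where $R$ is the sum of the principal parts at the nodes and $U$ is holomorphic on $|w|\le\rho$. The Cauchy integral of $e/B$ over $|w|=\rho$ equals $U$ inside the circle and $-R$ outside. By (6),

$$
|U|\le Cn^{-1/2}\ \text{ on }|w|\le r,\qquad |R|\le Cn^{-1/2}\ \text{ on }|w|=1.
$$

Set $\tau=(1-r-s)/(2r)>0$, and define

$$
h=B\cdot\big(R+(-1)^N\tau\big),\qquad\kappa(x)=g(x)+h(rx).
$$

The function $h$ is holomorphic on the closed unit disk and has real Taylor coefficients $h_j$. Since $|B|=1$ on the unit circle, $|h_j|\le2\tau$ for large $n$. For $j\ge1$ this gives

$$
\kappa_j=r^j(\gamma+h_j)\ge r^{j-1}s .
$$

So these coefficients are nonnegative, and $\kappa_1\ge s$.

Next, $h-e=B\cdot((-1)^N\tau-U)$. Evaluating at $0$ gives

$$
\kappa_0=h(0)\ge e(0)+\tfrac12\tau P(S).
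$$

This is nonnegative once the constant in the hypothesis is large enough. Finally, (4) gives

$$
\kappa(x)-G(x)=(-1)^NB(rx)\big(\tau+O(n^{-1/2})\big)\quad\text{uniformly on }I.
$$

Thus $\kappa-G$ has exactly the prescribed zeros and signs. Since $1\in S$, we also have $\kappa(1)=G(1)=1$. Hence $\kappa$ comes from an activation. Its series converges beyond $x=1$, so $F$ is smooth. ∎

## 4. Slow collapse in other settings

Throughout this section the model is post-norm with $\sigma_A=0$, and $\nu=1-1/n$.

### 4.1 Inputs without permutation symmetry

**Proposition 5.** *For $\sigma_A=0$, take the transformer of Corollary 3(i). For every normalized input whose pairwise cosines lie in $[0,1)$, every pair of tokens satisfies $1-c_{ij}=\Theta(L^{-1/k})$ at depth $L$.*

*Proof.* In this proof constants may depend on the network. Let $\varepsilon_+,\varepsilon_-,\bar\varepsilon$ be the maximum, minimum and mean of $\varepsilon_{ij}=1-c_{ij}$ over $i\ne j$, and put $\delta=\varepsilon_+-\varepsilon_-$. A layer acts by

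$$
\varepsilon_{ij}'=\Phi\Big(\frac{(1-r)\varepsilon_{ij}}{1-r\nu\bar\varepsilon}\Big),\qquad\Phi(y)=1-\kappa(1-y).
$$

The function $\Phi$ is strictly increasing and concave, with $\Phi(0)=0$. Comparing with the simplex map $f(\varepsilon)=1-F(1-\varepsilon)$, we obtain

$$
(1-C\delta)f(\varepsilon_+)\le\varepsilon_+'\le f(\varepsilon_+).
$$

The upper bound gives $\varepsilon_+=O(L^{-1/k})$.

Since $\kappa'(1)=1/(1-r)>1$, we have $\kappa''(1)>0$. So $\log(\Phi(y)/y)$ has a negative derivative at $0$, and at large depth each layer decreases $\log(\varepsilon_+/\varepsilon_-)$ by at least $\delta/C$. It follows that $\varepsilon_+/\varepsilon_-$ is bounded and that $\delta$ is summable over layers. At large depth the lower bound gives $(\varepsilon_+')^{-k}\le(1+C\delta)(\varepsilon_+^{-k}+C)$. Hence $\varepsilon_+^{-k}=O(L)$. ∎

### 4.2 A SwiGLU example

The case $k=2$ needs no specially designed activation. Replace the MLP by the gated block $W^1[(W^2X_i)\odot\phi(W^0X_i)]$, where $W^2$ is an independent copy of $W^0$. Let $\phi(z)$ be the normalized multiple of $\operatorname{SiLU}(tz)$, where $\operatorname{SiLU}(z)=z/(1+e^{-z})$.

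**Proposition 6.** *There is $t_0>0$ such that, for every $0<t<t_0$ and $n\ge3$, some $r,s\in(0,1)$ give $1-c_L\sim\mathrm{const}\cdot L^{-1/2}$ for all $c_0<1$ sufficiently close to $1$.*

*Proof.* Now $\kappa(x)=sx+(1-s)xK(x)$. Write $k_j=K^{(j)}(1)=\mathbb E\phi^{(j)}(Z)^2$ and $m=1/(1-r)$. By (1), $1-G(1-y)=my/(1+\nu(m-1)y)$. The derivatives at $1$ are:

| Order | $\kappa$ | $G$ |
|---|---|---|
| 1 | $1+(1-s)k_1$ | $m$ |
| 2 | $(1-s)(2k_1+k_2)$ | $2m\nu(m-1)$ |
| 3 | $(1-s)(3k_2+k_3)$ | $6m\nu^2(m-1)^2$ |

The first two orders agree if $m\nu=1+k_2/(2k_1)$ and $1-s=(m-1)/k_1$. As $t\to0$ we have $k_1\to1$ and $k_2\to0$. So for small $t$ these equations give $r,s\in(0,1)$ for all $n\ge3$.

Using $\nu(m-1)\ge k_2/(2k_1)$, we get

$$
\kappa'''(1)-G'''(1)\le\frac{m-1}{k_1^2}\Big(k_1k_3-\frac32k_2^2\Big).
$$

Since $\operatorname{SiLU}'''(0)=0\ne\operatorname{SiLU}''(0)$, the ratio $k_1k_3/k_2^2$ tends to $0$ with $t$. The right side is therefore negative for small $t$. Hence $F(c)-c\sim\mu(1-c)^3$ with $\mu>0$, and we conclude as in Corollary 3(i). ∎

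## 5. A pre-norm skip connection limits critical slowing

In the pre-norm model with $s>0$, the token norm carries over between layers and changes the effective strength of attention. The function that the MLP must match is then no longer $g$. The pole of $g$ at $1/r$ splits into two complex branch points, and some Taylor coefficients become negative. This obstruction remains at infinite context length.

**Theorem 7.** *Fix $r$ and $\sigma_A$, and consider the pre-norm map on simplices.*

*(a) For each $s\in(0,1)$ there is a finite $k_*(s)$ such that, for all sufficiently large $n$ and every activation, the map has at most $k_*(s)$ fixed points, and every orbit with $c_L\to1$ satisfies $1-c_L=O(L^{-1/k_*(s)})$. For small $s$ one can take $k_*(s)\le C/\sqrt s$.*

*(b) For small $s>0$, each integer $1\le k\le1/(C\sqrt s)$, and all sufficiently large $n$, some polynomial activation gives $1-c_L=\Theta(L^{-1/k})$ from every non-collapsed simplex sufficiently near the collapsed fixed point.*

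*In both parts the threshold on $n$ may depend on $s$, but $C$ does not.*

The proof is in App. B. Since $\sqrt s=\tilde\alpha_M$, the largest attainable $k$ is $\Theta(1/\tilde\alpha_M)$ for small skip weights.

**Conclusion:** At infinite width, attention allows token collapse to be much slower than in any normalized nonlinear MLP. For simplex inputs and large $n$, the slowest rate is $L^{-1/k}$, with $k\sim\log n/\log(1/\alpha_A^2)$ in post-norm models with $\alpha_A<\alpha_M$, and $k=\Theta(1/\tilde\alpha_M)$ in pre-norm models with a small MLP skip weight. For general activations, the sign of $\lambda_a$ does not determine the fate of tokens away from collapse. These results concern forward propagation, with the width limit taken before the depth limit. They make no claim about gradients or trainability, and the width needed to observe a given $k$ remains open.

## References

- Alekseev, S. (2026). Subcritical signal propagation at initialization in normalization-free transformers. arXiv:2604.11890.
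- Borwein, P., Erdélyi, T., Kós, G. (1999). Littlewood-type problems on $[0,1]$. *Proc. London Math. Soc.* 79.
- Cowsik, A., Nebabu, T., Qi, X.-L., Ganguli, S. (2024). Geometric dynamics of signal propagation predict trainability of transformers. arXiv:2403.02579.
- Daniely, A., Frostig, R., Singer, Y. (2016). Toward deeper understanding of neural networks: the power of initialization and a dual view on expressivity. *NeurIPS*.
- Dong, Y., Cordonnier, J.-B., Loukas, A. (2021). Attention is not all you need: pure attention loses rank doubly exponentially with depth. *ICML*.
- Giorlandino, A., Goldt, S. (2025). Two failure modes of deep transformers and how to avoid them. arXiv:2505.24333.
- Hayou, S., Doucet, A., Rousseau, J. (2019). On the impact of the activation function on deep neural networks training. *ICML*.
- Hron, J., Bahri, Y., Sohl-Dickstein, J., Novak, R. (2020). Infinite attention: NNGP and NTK for deep attention networks. *ICML*.
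- Joudaki, A., Hofmann, T. (2024). Emergence of globally attracting fixed points in deep neural networks with nonlinear activations. arXiv:2410.20107.
- Karlin, S., Studden, W. J. (1966). *Tchebycheff Systems*. Interscience.
- Lesser, O., Chowdhury, D. (2026). Competing nonlinearities, criticality, and order-to-chaos transition in deep networks. arXiv:2605.05294.
- Liang, T., Tran-Bach, H. (2022). Mehler's formula, branching process, and compositional kernels of deep neural networks. *J. Amer. Statist. Assoc.* 117.
- Noci, L., et al. (2022). Signal propagation in transformers: theoretical perspectives and the role of rank collapse. *NeurIPS*.
- Poole, B., et al. (2016). Exponential expressivity in deep neural networks through transient chaos. *NeurIPS*.
- Roberts, D. A., Yaida, S., Hanin, B. (2022). *The Principles of Deep Learning Theory*. Cambridge University Press.
- Scardala, M., Romito, M., Agazzi, A., Bruno, G. (2026). Clustering and trainability thresholds for deep stochastic transformers. arXiv:2612.46652.
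- Schoenholz, S. S., et al. (2017). Deep information propagation. *ICLR*.
- Schur, I. (1911). Über die Darstellung der symmetrischen und der alternierenden Gruppe durch gebrochene lineare Substitutionen. *J. Reine Angew. Math.* 139.
- Stembridge, J. R. (1990). Nonintersecting paths, Pfaffians, and plane partitions. *Adv. Math.* 83.
- Szegő, G. (1975). *Orthogonal Polynomials*, 4th ed. American Mathematical Society.

## A. Analytic Approximation of Softmax Attention

**Lemma 8.** *Fix $\sigma_A$, $R_0\ge2$ and $\Lambda>0$, and let constants depend on them. For large $n$, the functions $Y_1,Y_2$ are smooth on $[0,1]$. There are functions $\hat Y_i$, holomorphic on $|c|\le R_0$ and real on the real axis, such that $|\hat Y_i|\le C/n$ on that disk and*

$$
|(Y_i-\hat Y_i)^{(j)}|\le1/n\quad\text{on }[0,1],\qquad 0\le j\le\Lambda\log n .
$$

For the closed forms of Cowsik et al., take $\hat Y_i=Y_i$. We prove the lemma for the exact expectations.

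*Proof.* Let $f=\sum_jA_jA_j'\in[0,1]$ and $Y=\mathbb Ef$. Taking $v=u$ gives $Y_1$, so we can treat both functions together.

**The approximant.** Put $E_j=e^{\xi_j-u/2}$ and $\Xi=n^{-1}\sum_j(E_j-1)$, so that $A_j=E_j/(n(1+\Xi))$. Define the primed quantities in the same way. With $D=\lfloor\sqrt{\log n}\rfloor$, let

$$
\hat Y=\frac1n\sum_{0\le a,b<D}\mathbb E\big[E_1E_1'(-\Xi)^a(-\Xi')^b\big]
=\mathbb E\big[f\,(1-(-\Xi)^D)(1-(-\Xi')^D)\big].
$$

The first expression is a finite sum of exponentials of linear forms in $u,v$, so it is entire in $c$.

Expand a term with $a+b=m$ as $n^{-m}$ times a sum over $m$-tuples of indices. A tuple contributes zero if an index other than $1$ occurs in it exactly once. At most $(m+1)^mn^{m/2}$ tuples remain. For $|c|\le R_0$, each contributes at most $2^me^{C(m+2)^2}$ in modulus. So for $1\le m\le2D$ and large $n$, the term has modulus at most $n^{-m/3}$. This proves $|\hat Y|\le C/n$.

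For $c\in[0,1]$, the same count gives $\mathbb E\,\Xi^{2D}\le n^{-2D/3}$. The second expression for $\hat Y$ then yields

$$
|Y-\hat Y|\le\eta_n:=3n^{-D/3}.
$$

**Crude derivative bounds.** We have $\partial A_j/\partial\xi_i=A_j(\delta_{ij}-A_i)$. Differentiating a monomial of degree $l$ in $A,A'$ therefore produces monomials of degree at most $l+1$. Their total absolute value, summed over all the variables, is at most $2l$ times the original monomial. Hence the absolute values of all order-$p$ partial derivatives of $f$ sum to at most $2^p(p+1)!$.

Gaussian integration by parts gives

$$
\frac{d}{dc}\mathbb Ef=\mathbb E\sum_j\Big[\frac12\frac{du}{dc}\big(\partial_{\xi_j}^2+\partial_{\xi_j'}^2\big)+\frac{dv}{dc}\,\partial_{\xi_j}\partial_{\xi_j'}\Big]f .
$$

Since $u$ and $v$ are polynomials in $c$, iterating shows that $Y$ is smooth on $[0,1]$, with $|Y^{(j)}|\le(Cj)^{Cj}$ for $j\ge1$. Cauchy's estimate gives the same bound for $\hat Y$.

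**Interpolation.** Let $J=\lceil\Lambda\log n\rceil$. The derivative of $Y-\hat Y$ of order $2J$ is bounded by some $M_n=e^{O(\log n\log\log n)}$. Put $\ell=\eta_n^{1/(2J)}$, which tends to $0$.

Given $c\in[0,1]$, choose a subinterval of length $\ell$ containing $c$. On it, the Taylor polynomial of $Y-\hat Y$ at $c$ of degree $2J-1$ is bounded by $\eta_n(1+M_n)$. Markov's inequality for polynomials gives, for $j\le J$,

$$
|(Y-\hat Y)^{(j)}(c)|\le(8J^2/\ell)^J\eta_n(1+M_n)=e^{O(\log n\log\log n)}\,\eta_n^{1/2}.
$$

Since $\log(1/\eta_n)$ has order $(\log n)^{3/2}$, this is at most $1/n$ for large $n$. ∎

*Proof of Lemma 1.* Lemma 8 and Cauchy's estimate show that each fixed derivative of $Y_i$ is $O(1/n)$. So $T'=T_\infty'+O(1/n)$ lies between positive constants, and $T$ is a diffeomorphism onto $I$.

Fix $\rho'\in(\rho,1)$. The image under $g$ of the disk $|x|\le\rho'/r$ is a compact disk $\mathcal D$. It contains $[0,1]$ and avoids the pole of $T_\infty$. Apply Lemma 8 with $\Lambda+1$ in place of $\Lambda$, and with $R_0$ large enough to cover $\mathcal D$.

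Let $c_j=G(x_j)$. Define $\tilde Y_i$ by adding to $\hat Y_i$ the Hermite interpolation polynomial of $Y_i-\hat Y_i$ at $0,c_1,\dots,c_N$. Newton's formula bounds this polynomial by $n^{-1}\sum_j(R_0+1)^j/j!\le C/n$ on $|c|\le R_0$. The interpolation error satisfies

$$
|Y_i(c)-\tilde Y_i(c)|\le\frac1{n\,N!}\prod_j|c-c_j|\quad\text{on }[0,1].
$$

Define $\tilde T$ by (1), with $\tilde Y_i$ in place of $Y_i$. Then $\tilde T\circ g=\mathrm{id}+O(1/n)$ on $|x|\le\rho'/r$. By Rouché's theorem, each $x$ in a neighborhood of the disk $|x|\le\rho/r$ has a unique preimage $\tilde G(x)\in\mathcal D$ under $\tilde T$. The function $\tilde G$ is holomorphic, is real on the real axis, and equals $g+O(1/n)$. Set $e(w)=(\tilde G-g)(w/r)$.

Because $0$ is an interpolation node, $\tilde G(T(0))=0$. Also $\tilde G'\ge(1-r)/2$ on $[0,1]$, and $T(0)\ge r/n$. Hence $e(0)=\tilde G(0)\le-1/(Cn)$.

Finally, for $x=T(c)$,

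$$
|G(x)-\tilde G(x)|=|\tilde G(\tilde T(c))-\tilde G(T(c))|
\le\frac C{n\,N!}\prod_j|c-c_j|\le\frac Cn\cdot\frac{C^N}{N!}\,|B(rx)| .
$$

Since $C^N/N!$ is bounded, (4) follows. ∎

## B. The Pre-Norm Update Map

We prove Theorem 7. Let $q$ be the squared token norm divided by $d$, let $\varepsilon=1-c$, and put $\beta=s(1-r)$. Write $\hat q$ and $x$ for the values of $q$ and $c$ after attention. One layer acts by

$$
\begin{aligned}
\hat q&=(1-r)q+r(c+\varepsilon Y_1), &\qquad \hat q(1-x)&=\varepsilon\big((1-r)q+r(Y_1-Y_2)\big),\\
q'&=s\hat q+1-s, & q'\varepsilon'&=s\hat q(1-x)+(1-s)(1-K(x)).
\end{aligned}
$$

### B.1 Reduction to One Variable

Set $q_*(c)=\big(1-s+sr(c+\varepsilon Y_1)\big)/(1-\beta)$. Then

$$
q'-q_*(c)=\beta\,(q-q_*(c)),\qquad q_*(1)=1 .
$$

So fixed points lie on the curve $q=q_*(c)$, and $c_L\to1$ implies $q_L\to1$.

On this curve write $x=x_*(c)$. We check in B.2 that $x_*$ is a diffeomorphism onto its image for large $n$. Let $G_n(x_*(c))$ be the value of $K(x_*(c))$ that makes $\varepsilon'=\varepsilon$. On the curve, the decrease in $\varepsilon$ over one layer is

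$$
\Delta(c)=\frac{1-s}{q_*(c)}\,(K-G_n)(x_*(c)).
$$

Thus fixed points correspond to zeros of $K-G_n$.

Suppose the zero at $1$ has finite multiplicity $m$. If $m=1$, then $\varepsilon'/\varepsilon$ tends to a limit in $[0,\infty]$ other than $1$ at the collapsed point. Any collapse is then at least exponentially fast.

Now let $m\ge2$. Then $K'(1)<\infty$ and $\Delta=o(\varepsilon)$. As in (5), $\Delta$ has constant sign near collapse, with $|\Delta|\ge\mathrm{const}\cdot\varepsilon^m$. Put $z=\varepsilon\,|q-q_*(c)|$ and $\beta'=(1+\beta)/2$. We have $\partial\varepsilon'/\partial q=O(\varepsilon)$ and $q_*(c')-q_*(c)=O(|\varepsilon'-\varepsilon|)$. Near the collapsed point this gives, for a constant $C_1$ depending on the network,

$$
|\varepsilon'-\varepsilon+\Delta|\le C_1z,\qquad z'\le\beta'z+o(|\Delta|).
$$

The quantities $V_\pm=\varepsilon\pm C_1z/(1-\beta')$ both equal $\varepsilon(1+o(1))$, and they satisfy

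$$
V_+'\le V_+-\Delta+o(|\Delta|),\qquad V_-'\ge V_--\Delta-o(|\Delta|).
$$

If $\Delta<0$, then $V_-$ increases, so no orbit with $\varepsilon>0$ converges to collapse. If $\Delta>0$, then $V_+$ decreases. Since also $|q'-q_*(c')|\le\beta'|q-q_*(c)|+O(\Delta)$, nearby orbits stay nearby and collapse. The inequality for $V_+$ gives $\varepsilon_L=O(L^{-1/(m-1)})$. If moreover $\Delta=\Theta(\varepsilon^m)$, the inequality for $V_-$ gives the matching lower bound.

It remains to bound, and to construct, zeros of $K-G_n$.

### B.2 The Limit of Infinite Context

Put $b=sr/(1-s)$ and $a=b+\beta-\beta b$. Setting $Y_1=Y_2=0$ gives

$$
x_*(c)=\frac{c\,(a+\beta bc)}{\beta+bc},\qquad 1-G_\infty(x_*(c))=(1-c)(1+bc).
$$

The numerator of $x_*'$ is $a\beta+2\beta^2bc+\beta b^2c^2>0$, so this $x_*$ is a diffeomorphism of $[0,1]$. By Lemma 8, each fixed derivative of $Y_i$ tends to zero uniformly. Hence $x_*$ is also a diffeomorphism for large $n$, and each fixed derivative of $G_n-G_\infty$ tends to zero uniformly on $[x_*(0),1]$.

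Solving the quadratic for $c$ gives

$$
Q(x):=\frac{1-G_\infty(x)}{1-x}=1+\frac{bx-a+\sqrt{(a-bx)^2+4\beta^2bx}}{2\beta^2}.
$$

Since $a-\beta^2=(b+\beta)(1-\beta)>0$, the radicand has nonreal roots $\zeta,\bar\zeta$, where

$$
\zeta=(a/b)e^{i\theta},\qquad\sin^2(\theta/2)=\beta^2/a,\qquad 0<\theta<\pi .
$$

As $s\to0$, we have $|\zeta|\to1/r$ and $\theta\sim2(1-r)\sqrt s$.

On the real line, $Q''(x)$ is a positive multiple of $|\zeta-x|^{-3}$. Define the normalized Gegenbauer polynomials $\psi_l$ by

$$
(1-2t\cos\vartheta+t^2)^{-3/2}=\sum_{l\ge0}\binom{l+2}2\psi_l(\vartheta)\,t^l .
$$

Then $Q^{(l+2)}(x)$ has the sign of $\psi_l(\theta_x)$, where $\theta_x=\arg(\zeta-x)$.

### B.3 The Upper Bound

For each $x\in[0,1]$, some $\psi_l(\theta_x)$ is negative. Otherwise the Taylor series of $Q''$ at $x$ would have nonnegative coefficients and a finite radius of convergence. Pringsheim's theorem would then give a real singularity, and $Q''$ has none.

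By compactness, we can cover $[0,1]$ by finitely many closed intervals $I_i$ with $Q^{(l_i+2)}<0$ on $I_i$. For large $n$, the same holds for $Q_n=(1-G_n)/(1-x)$ on its domain.

The series $Q_K=(1-K)/(1-x)$ has nonnegative coefficients. So $(Q_K-Q_n)^{(l_i+2)}$ is bounded below by a positive constant on $I_i\cap[x_*(0),1)$. By Rolle's theorem, $Q_K-Q_n$ has at most $l_i+2$ zeros there.

Now suppose $1\in I_i$ and $K-G_n$ has multiplicity $m$ at $1$. As in Sec. 3.3, the derivatives of $Q_K-Q_n$ up to order $m-2$ vanish at $1$. This forces $m\le l_i+3$. Together with B.1, this proves part (a) with $k_*(s)=\sum_i(l_i+3)$.

For small $s$ we use the Mehler–Heine formula (Szegő, 1975, Thm. 8.1.1): $\psi_l(t/l)\to2J_1(t)/t$ locally uniformly as $l\to\infty$. The Bessel function $J_1$ is negative on $[4,7]$. Also $\theta_x\sim\theta/(1-rx)$ uniformly on $[0,1]$ as $s\to0$.

Split $[0,1]$ into intervals on which $1-rx$ varies by a factor of at most $1.2$. The number of intervals depends only on $r$. On each one we can choose $l_i=O(1/\theta)$ with $l_i\theta_x\in[4,7]$ throughout. This gives $k_*(s)\le C/\sqrt s$.

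### B.4 The Construction

Let $\eta=1/|\zeta|$, which tends to $r$ as $s\to0$. The Taylor coefficients of $Q$ at $0$ are

$$
[x^0]Q=1,\qquad[x^1]Q=\eta,\qquad[x^j]Q=\cos^2(\theta/2)\,\psi_{j-2}(\theta)\,\eta^j\quad(j\ge2).
$$

Factoring $1-2t\cos\theta+t^2=(1-te^{i\theta})(1-te^{-i\theta})$ shows that $\psi_l(\theta)$ is a convex combination of the values $\cos(j\theta)$ with $0\le j\le l$. Hence $|\psi_l(\theta)|\le1$ and $\psi_l(\theta)\ge1-(l\theta)^2/2$.

We have $G_\infty(0)=0$ and $[x^j]G_\infty=[x^{j-1}]Q-[x^j]Q$. It follows that for small $s$, with $J=\lfloor1/(C\theta)\rfloor$,

$$
\big|[x^j]G_\infty\big|\le C\eta^j\ \text{ for all }j,\qquad
[x^j]G_\infty\ge\tfrac12(1-r)\eta^j\ \text{ for }1\le j\le J.\tag{7}
$$

Let $G^{[J]}$ be the Taylor polynomial of $G_\infty$ at $0$ of degree $J$. For $\mu\ge0$, let $p$ be the Taylor polynomial at $1$, of degree $k+1$, of

$$
\frac{G_n(x)-G^{[J]}(x)+\mu(1-x)^{k+1}}{x}.
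$$

Set $K(x)=G^{[J]}(x)+xp(x)$. By construction,

$$
K(1)=1,\qquad K(x)-G_n(x)=\mu(1-x)^{k+1}+O\big((1-x)^{k+2}\big).
$$

It remains to check that the coefficients of $K$ are nonnegative. First take $n=\infty$ and $\mu=0$. By (7), the function $(G_\infty-G^{[J]})/x$ is bounded by $Ce^{-J/C}$ on the disk $|x|\le(1+1/r)/2$. Cauchy's estimate at $1$ then bounds each monomial coefficient of $p$ by $C^{k+2}e^{-J/C}$.

If $k+2$ is at most a small constant times $J$, this bound is below $\frac14(1-r)\eta^{k+2}$. By (7), the coefficients of $K$ in degrees $1,\dots,J$ are then strictly positive, and all others vanish. By continuity, the same holds for large $n$ and small $\mu>0$.

Thus $K$ is the kernel of a polynomial activation. Near collapse, $\Delta$ is positive and of order $\varepsilon^{k+1}$. By B.1, nearby simplices satisfy $\varepsilon_L=\Theta(L^{-1/k})$. Since $J=\Theta(1/\sqrt s)$, this proves part (b). ∎
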